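\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dr}{\,\frac{\mathrm{d}r}{r}}
\newcommand{\dt}{\,\frac{\mathrm{d}t}{t}}

\title{Cauchy or not Cauchy from three observations?\\ Kolmogorov's problem for symmetric stable laws of index below two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine invariant goodness-of-fit tests use a sample only through its scaled residuals. Kolmogorov's problem asks when the law of these residuals determines the parent distribution up to location and scale. We find the least sample size for the Cauchy law and for every other symmetric stable law of index $0<\alpha<2$: among continuous distributions, four observations identify the family and three do not. The negative statement also holds for Student's laws with at least one degree of freedom, and more generally for positive symmetric densities with power tails of index at least one whose characteristic function is monotone and satisfies a smoothness and expansion condition. In each case we construct a density of another type, arbitrarily close in relative error, whose three residuals have exactly the same law. Hence a consistent test for a given symmetric non-Gaussian stable family, from many samples of a fixed size with unrelated locations and scales, exists if and only if that size is at least four.
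\end{abstract}

\section{Introduction}\label{sec:intro}
This article is concerned with the number of observations needed to recognize a Cauchy distribution whose location and scale are unknown. Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$ with continuous distribution function $F$. The \emph{type} of $F$ is the family of the laws of $a+bX$, where $a\in\R$ and $b>0$. We write $\mathcal{C}_\alpha$, $0<\alpha<2$, for the type of the symmetric stable law with characteristic function $\exp(-|t|^\alpha)$, so that $\mathcal{C}_1$ is the Cauchy family, and consider the hypothesis
\begin{equation}\label{eq:H0}
H_0:\ F\in\mathcal{C}_\alpha .
\end{equation}
For $\alpha=1$, the tests of G\"urtler and Henze \cite{GH}, Matsui and Takemura \cite{MT} and Ebner, Eid and Klar \cite{EEK} are functions of the scaled residuals
\[
Y_n=(Y_{n,1},\ldots,Y_{n,n}),\qquad Y_{n,j}=\frac{X_j-\widehat a_n}{\widehat b_n},
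\]
where $\widehat a_n$ and $\widehat b_n>0$ are equivariant estimators. For a related reduction by the M\"obius group, see \cite{BP}. The vector $Y_n$ is a maximal invariant, so its information content does not depend on the estimators. Each test rests on a characterization of the Cauchy law, but the characterization is applied to residuals. This raises the question whether the residuals still characterize the family.

We say that $n$ observations \emph{identify} the type of $F$ if every continuous distribution that gives $Y_n$ the same law as $F$ does is of that type. If $n$ observations identify a type, so do $n+1$, and two never do. The question goes back to Kolmogorov and arises in testing from many small samples, see \cite{Pe} and \cite{KLR}, Chapter 13. Zinger \cite{Z56} showed that six observations identify the normal type, see also \cite{ZL}. Prokhorov \cite{Pr} obtained the same bound for a class of densities subject to regularity conditions, which were weakened in \cite{ZK}. Stability estimates are given in \cite{Z81}, and further results on maximal invariants in \cite{Sm}. To our knowledge, the least sample size has not been published for any non-Gaussian stable law. Our first result determines it for all symmetric ones.

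\begin{theorem}\label{thm:main}
For every $0<\alpha<2$, four observations identify the type $\mathcal{C}_\alpha$, and three observations do not.
\end{theorem}

The harder part is the negative one, and it is not tied to stability. For $\alpha>0$ and $t>0$ put $\theta(t)=t^\alpha\log t$ if $\alpha$ is an even integer, and $\theta(t)=t^\alpha$ otherwise. We consider densities $f$, with characteristic function $\varphi$, that satisfy the following conditions for some $\alpha>0$.
\begin{enumerate}
\item[(A1)] $f$ is continuous and symmetric, and $f(x)\ge c(1+|x|)^{-1-\alpha}$ on $\R$ for some $c>0$.
\item[(A2)] $\varphi$ is infinitely differentiable on $(0,\infty)$, and $\varphi$ and its derivatives decay faster than any power at infinity. As $t\downarrow0$, $\varphi$ has an asymptotic expansion in the functions $\theta(t)^it^{2j}$, $i,j\in\mathbb{N}_0$, which may be differentiated termwise any number of times.
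\item[(A3)] $\varphi$ is nonincreasing on $(0,\infty)$. If $\alpha<1$, then $\varphi(t)=\exp(-|t|^\alpha)$.
\end{enumerate}
These conditions hold for all symmetric stable laws with $\alpha<2$; for (A1), see \cite{No}. They hold for Student's law with $\alpha\ge1$ degrees of freedom, since its characteristic function is, up to scaling, the decreasing Bessel function $t^{\alpha/2}K_{\alpha/2}(t)$, which has the form $A_1(t^2)+\theta(t)A_2(t^2)$ with entire $A_1,A_2$. They also hold, with $\alpha=1$, for the Cauchy--normal mixtures used as alternatives in \cite{EEK}.

\begin{theorem}\label{thm:three}
Assume {\rm(A1)--(A3)} and let $\varepsilon>0$. There is a symmetric density $g$, not of the type of $f$, such that $Y_3$ has the same law under $g$ as under $f$. Moreover,
\[
\sup_{x\in\R}\left|\frac{g(x)}{f(x)}-1\right|\le\varepsilon,
\]
and the characteristic function of $g$ has compact support. In particular, $g$ is not infinitely divisible.
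\end{theorem}

\begin{remark}
If only the location or only the scale is unknown, a Fourier or Mellin transform turns the problem into a pointwise equation. This is the source of Laha's example \cite{La} for two observations and of Kotlarski's theorem \cite{Ko} for three. With both parameters unknown one obtains a cubic integral equation, whose linearization at a stable law is infinitely smoothing. We solve it by creating a positive deficit and filling the deficit with rapid oscillations, an idea borrowed from Nash \cite{Na}. The proof for four observations starts from a logarithmic version of the identity behind energy statistics, see \cite{SR}.
\end{remark}

\subsection{Goodness-of-fit tests from many small samples}
Suppose that we observe $X_{ij}=a_i+b_iZ_{ij}$ for $i\le M$ and $j\le n$. The $Z_{ij}$ are independent with continuous distribution function $F$, and the parameters $a_i\in\R$, $b_i>0$ are unknown. For log-returns such as those studied in \cite{EEK}, this allows drift and volatility to change after every $n$ observations.

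\begin{corollary}\label{cor:test}
Fix $0<\alpha<2$ and a level $\gamma\in(0,1)$.
\begin{enumerate}
\item[a)] If $n\ge4$, there are level $\gamma$ tests of \eqref{eq:H0} whose power tends to one as $M\to\infty$, for every continuous $F\notin\mathcal{C}_\alpha$ and uniformly in the $a_i,b_i$.
\item[b)] If $n=3$, there is a non-stable $F$ such that, for every $M$ and every level $\gamma$ test of \eqref{eq:H0}, the infimum over the $a_i,b_i$ of the power at $F$ is at most $\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
The $M$ residual vectors are i.i.d., and their law is free of the $a_i,b_i$. For a), reject for large values of the supremum distance between their empirical distribution function and their null distribution function. By the Glivenko--Cantelli theorem the critical values tend to zero. By Theorem \ref{thm:main} the statistic has a positive limit under each alternative.

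For b), take the density $g$ of Theorem \ref{thm:three}. At $g$, every invariant test has power equal to its size. The $M$-fold product of the affine group is solvable, so the Hunt--Stein theorem applies, see \cite{BM} and \cite{LR}, Section 8.5. For each test it yields an invariant test whose power on any orbit lies between the infimum and the supremum of the power of the given test on that orbit. The assertion follows.
\end{proof}

Section \ref{sec:four} proves the positive part of Theorem \ref{thm:main}. Section \ref{sec:three} reduces Theorem \ref{thm:three} to an integral equation and gives a short counterexample for the Cauchy law. Open questions are listed in Section \ref{sec:out}. The general construction is carried out in Appendix \ref{app}.

\section{Identification from four observations}\label{sec:four}
For $a,b\ne0$, a change of variables shows that $\int_\epsilon^{1/\epsilon}(\cos ra-\cos rb)\,\dd r/r$ is bounded in modulus by $2\big|\log|b/a|\big|$ and tends to $\log|b/a|$ as $\epsilon\downarrow0$. Hence, if $\log|V/U|$ is integrable,
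\begin{equation}\label{eq:fru}
\lim_{\epsilon\downarrow0}\int_\epsilon^{1/\epsilon}\big(\E\cos rU-\E\cos rV\big)\dr=\E\log|V/U|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The negative part follows from Theorem \ref{thm:three}. For the positive part, let $\varphi(t)=\exp(-|t|^\alpha)$, and let $\psi$ be the characteristic function of a continuous distribution with the same law of $Y_4$. For $u\in\R$ and $r>0$ put
\[
\Phi_u(r)=\varphi(ru)\varphi(r-ru),\qquad \Psi_u(r)=\psi(ru)\psi(r-ru).
\]
Take finitely many $u_j\in\R$ and real $c_j$ with $\sum_jc_j=0$. By \eqref{eq:fru},
\[
\int_0^\infty\Big|\sum_jc_j\Psi_{u_j}(r)\Big|^2\dr
=-\sum_{j,l}c_jc_l\,\E\log\left|\frac{u_jX_1+(1-u_j)X_2-u_lX_3-(1-u_l)X_4}{X_1-X_2}\right|,
\]
where the $X_j$ have characteristic function $\psi$. The logarithms are functions of $Y_4$. They are integrable under the stable law, and therefore also under $\psi$, with the same expectations. Thus $\Phi_u-\Phi_0\mapsto\Psi_u-\Psi_0$ extends to a real-linear isometry $\mathcal{U}$ from a closed subspace of the real space $L^2(\dd r/r)$ into the complex one. We put $\mathcal{U}=0$ on the orthogonal complement.

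With $\delta(u)=|u|^\alpha+|1-u|^\alpha-1$ we have
\[
\Phi_u-\Phi_0=\sum_{k\ge1}\delta(u)^kA_k,\qquad A_k(r)=\frac{(-r^\alpha)^k}{k!}e^{-r^\alpha},
\]
and the squared norms $\|A_k\|^2=\Gamma(2k)/(\alpha4^kk!^2)$ are bounded. On $[0,1]$ we have $|\delta|\le|2^{1-\alpha}-1|<1$. So there are $u_0>0$ and $\delta_0<1$ with $|\delta|<\delta_0$ on $[-u_0,1]$, and $\sum_k\delta_0^k|\mathcal{U}A_k|$ belongs to $L^2(\dd r/r)$. Apply $\mathcal{U}$ for rational $u$ and use continuity in $u$. For almost every $r>0$, this gives
\begin{equation}\label{eq:series}
\psi(t)\psi(r-t)=\psi(r)+\sum_{k\ge1}\delta(t/r)^k\,(\mathcal{U}A_k)(r)\quad\text{for all }t\in[-u_0r,r].
\end{equation}

We first deduce that $\psi$ is smooth near each $t_0>0$. Choose a smooth probability density $\zeta$ with compact support in $(t_0,\infty)$, so close to $t_0$ that $\int\psi(r-t_0)\zeta(r)\,\dd r\ne0$, and integrate \eqref{eq:series} against $\zeta$. The right-hand side is smooth in $t$ near $t_0$, by dominated convergence. The left-hand side is $\psi(t)$ times a smooth function that does not vanish at $t_0$.

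Let $(-r_0,r_0)$ be the largest interval around $0$ on which $\psi$ has no zero, and let $\Lambda$ be the continuous logarithm of $\psi$ there, with $\Lambda(0)=0$. By \eqref{eq:series}, for almost every $r\in(0,r_0)$ and small $|t|$,
\[
\Lambda(t)+\Lambda(r-t)-\Lambda(r)=F_r\big(|t|^\alpha+(r-t)^\alpha-r^\alpha\big),
\]
where $F_r$ is analytic near $0$ and $F_r(0)=0$. Add and subtract the equations for $t$ and $-t$. Since $\alpha<2$, we obtain, as $t\downarrow0$,
\begin{align*}
\Lambda(t)+\Lambda(-t)&=2F_r'(0)\,t^\alpha+o(t^\alpha),\\
\Lambda(t)-\Lambda(-t)&=2\big(\Lambda'(r)-\alpha F_r'(0)r^{\alpha-1}\big)t+o(t).
\end{align*}
The left-hand sides do not depend on $r$. The first is real and the second is purely imaginary. Hence there are real constants $a,b$ with $F_r'(0)=-b$ and $\Lambda'(r)=ia-\alpha br^{\alpha-1}$ for almost all $r\in(0,r_0)$. It follows that $\psi(t)=\exp(iat-b|t|^\alpha)$ on $(-r_0,r_0)$, which forces $r_0=\infty$. Finally, $b>0$ because the distribution is continuous.
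\end{proof}

\section{Alternatives that three observations cannot detect}\label{sec:three}
For symmetric densities, the law of $Y_3$ is determined by one function of one variable.

\begin{lemma}\label{lem:crit}
Let $f,g$ be bounded symmetric densities with a finite moment of some positive order, and let $\varphi,\psi$ be their characteristic functions. If
\begin{equation}\label{eq:crit}
\int_0^\infty\big[\psi(ru)\psi(r-ru)\psi(r)-\varphi(ru)\varphi(r-ru)\varphi(r)\big]\dr
\end{equation}
does not depend on $u\in(0,1/2]$, then $Y_3$ has the same law under $f$ and $g$.
\end{lemma}

\begin{proof}
Let $X,X'\in\R^3$ be samples from $f,g$. By \eqref{eq:fru}, the integral equals $\E\log|c^\top X|-\E\log|c^\top X'|$ with $c=(u,1-u,-1)^\top$. This difference is unchanged if $c$ is permuted or multiplied by a nonzero number. It is therefore the same for all real $u\ne0,1$.

Write $c^\top X=(X_1-X_2)(u-V)$ with $V=(X_3-X_2)/(X_1-X_2)$, and define $V'$ likewise. Then $\E\log|u-V|-\E\log|u-V'|$ is constant almost everywhere. Away from the origin, the distributional Fourier transform of $\log|u|$ is $-\pi/|\xi|$. Hence $V$ and $V'$ have the same characteristic function. The vector $Y_3$ is a function of $V$ and the sign of $X_1-X_2$, and by symmetry this sign is uniform and independent of $V$.
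\end{proof}

\begin{remark}
For the Cauchy law there is a short counterexample. Consider signed measures $\sigma$ on $(1,\infty)$ with finite norm $\|\sigma\|=\int z\,\dd|\sigma|$, and put $\nu=\delta_1+\epsilon\delta_{1/2}+\sigma$, where $\delta_z$ is a unit mass. Let $g$ be the mixture of the centred Cauchy densities $f_z$ of scale $z$ with respect to $\nu/\nu(\R)$. Then \eqref{eq:crit} equals
\[
\log2-\nu(\R)^{-3}\int\log\big(uz_1+(1-u)z_2+z_3\big)\,\dd\nu^{\otimes3}.
\]
For $z_1>z_2$ the integrand is
\[
\log(z_2+z_3)+\log\Big(1+u\,\frac{\Theta-1}{2}\Big),\qquad \Theta=1+2\,\frac{z_1-z_2}{z_2+z_3}\in(1,2z_1].
\]
The case $z_1<z_2$ is symmetric, and for $z_1=z_2$ the integrand is free of $u$. So it suffices that the image under $\Theta$ of the restriction of $\nu^{\otimes3}$ to $\{z_1>z_2\}$ vanishes. The image of $\sigma\otimes\delta_1\otimes\delta_1$ is $\sigma$. Every other term that charges this set contains a factor $\epsilon$ or two factors $\sigma$. For small $\epsilon>0$, Banach's fixed point theorem gives a solution with $\|\sigma\|=O(\epsilon)$. Since $f_z\le\max(z,1/z)f_1$, the function $g$ is a density. It is not Cauchy, because on $(0,\infty)$ its characteristic function is the Laplace transform of a measure with at least two atoms.
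\end{remark}

This argument uses the linearity of the Cauchy exponent. In general we perturb $\varphi$ in three ways. A perturbation at low frequencies changes the tails of $f$ and, up to a constant, lowers \eqref{eq:crit} near $u=0$ by a positive definite function. A narrow wave packet at a high frequency acts quadratically and refills this deficit, and by varying the packet we control \eqref{eq:crit} near $u=0$. Four weaker packets act cubically and control the remaining range of $u$. The main side effects of these four packets lie near $u=0$, where the first packet can absorb them. A fixed point argument then gives an exact solution, see Appendix \ref{app}.

\section{Outlook}\label{sec:out}
Several questions remain. For Student's laws with more than one degree of freedom we have shown that three observations do not suffice, but not that four do. Skewed stable laws are not covered. Neither are light-tailed laws, since we need (A1) to keep the perturbed density positive. Finally, the densities of Theorem \ref{thm:three} are very close to $f$. It would be useful to know how far from the Cauchy family a distribution can be if its three residuals have the same law as those of a Cauchy sample.

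\appendix
\section{Proof of Theorem \ref{thm:three}}\label{app}

\subsection{Function spaces}
Fix an even integer $q\ge\alpha+3$ and put $m=2q$. Let $D=t\,\dd/\dd t$. Let $\chi$ be a smooth even function that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Throughout, $y\in(0,1]$ and $u=1-e^{-y}$. Put
\[
T(g_1,g_2,g_3)(y)=\int_0^\infty g_1(ru)\,g_2(re^{-y})\,g_3(r)\dr,\qquad T(g)=T(g,g,g).
\]
The first two arguments add up to the third. By rescaling $r$, the three arguments may be replaced by $ry$, $rv(y)$ and $rv(-y)$, where $v(y)=y/(e^y-1)$. We write $T(\psi)-T(\varphi)$ for the integral \eqref{eq:crit}, and we have to make it constant.

A \emph{monomial} is a function $\theta(y)^iy^j$ with $i,j\in\mathbb{N}_0$. Its \emph{exponent} is $i\alpha+j$. A dilate of a monomial is a linear combination of monomials with the same exponent. Let $\cV$ be the span of the finitely many monomials that are not $O(y^m)$ as $y\downarrow0$, with a fixed norm $|\cdot|$. Let $\cV_0$ be the subspace obtained by omitting the monomial $1$ and the monomials $y^j$ with odd $j<\alpha$. We denote by $\cE$ the Banach space of functions $h=P+h^\flat$ on $(0,1]$ with $P\in\cV$ and
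\[
\|h\|_\cE=|P|+\max_{0\le j\le m}\operatorname*{ess\,sup}_{0<y\le1}y^{j-m}\big|(h^\flat)^{(j)}(y)\big|<\infty,
\]
where derivatives are taken in the weak sense. The \emph{principal part} $P$ is unique. Multiplication is continuous on $\cE$. The space contains all monomials and, by Taylor's formula, all functions with $m$ bounded derivatives. In particular it contains all monomials in $u$.

Let $\cS$ be the class of smooth functions $g$ on $(0,\infty)$ such that each $D^lg$, $l\ge0$, decays faster than any power at infinity and restricts to an element of $\cE$. By (A2), $\varphi\in\cS$. For $g=P+g^\flat\in\cS$ we have $D^lg^\flat(t)=O(t^m(1+t))$ on $(0,\infty)$. Hence, with $\epsilon=\min(\alpha,1)/2$,
\begin{equation}\label{eq:dil}
\|g(ru)\|_\cE=O\big((1+r)^{m+1}\big)\quad(r>0),\qquad \|g(ru)-g(0)\|_\cE=O(r^\epsilon)\quad(r\le1).
\end{equation}

A function $H$ on $\R$ is said to have the \emph{majorant} $W$ if its distributional derivatives satisfy $|H^{(j)}|\le W$ for $0\le j\le q$. Here $W$ is a continuous function plus at most one atom. Only $H^{(q)}$ will ever have an atom.

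\begin{lemma}\label{lem:ibp}
Let the functions $H_i$ have majorants $W_i$, and let $F(s,y)$ and the $\gamma_i(y)$ be smooth.
\begin{enumerate}
\item[a)] On an interval on which no two atoms of the $W_i(\cdot+\gamma_i(y))$ coincide, we have for $j\le m$
\[
\Big|\frac{\dd^j}{\dd y^j}\int F(s,y)\prod_iH_i(s+\gamma_i(y))\,\dd s\Big|
\le c\int\sum_{|\nu|\le j}|\partial^\nu F(s,y)|\prod_iW_i(s+\gamma_i(y))\,\dd s,
\]
provided that the right-hand integral converges locally uniformly. The factor $c$ is a universal polynomial in the $|\gamma_i^{(l)}(y)|$, $1\le l\le j$.
\item[b)] Suppose that any atoms of $W_1$ and $W_2$ lie at the same point and that $s\mapsto F(s,\cdot)$ is a smooth map into $\cE$. Then, under the same proviso,
\[
\Big\|\int F(s,y)H_1(s-y)H_2(s)\,\dd s\Big\|_\cE
\le c\sup_{0<y\le1}\int\sum_{l\le m}\|\partial_s^lF(s,\cdot)\|_\cE\,W_1(s-y)W_2(s)\,\dd s,
\]
where $c$ does not depend on $F$, $H_1$, $H_2$.
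\end{enumerate}
\end{lemma}

\begin{proof}
a) By a partition of unity in $s$ we may assume compact support. If the $H_i$ are smooth, differentiate under the integral sign. Whenever one $H_i$ receives $q+l$ derivatives with $l\ge1$, integrate by parts $l$ times. As there are at most $2q$ derivatives in total, the other factors then carry at most $q$ between them. The general case follows by mollification, since the atoms stay apart.

b) Write $F(s,y)=\sum_kc_k(s)P_k(y)+F^\flat(s,y)$, where the $P_k$ form a basis of $\cV$. By a), the integral with $c_k$ in place of $F$ has $m$ bounded derivatives on $(0,1]$, so its product with $P_k$ lies in $\cE$. Again by a), the $j$th derivative of the integral with $F^\flat$ is bounded by $y^{m-j}$ times the right-hand side.
\end{proof}

\subsection{Perturbations at low frequencies}
Fix an integer $J\ge m$. We call $B\in\cS$ \emph{admissible} if its principal part lies in $\cV_0$, so that $B(0)=0$, and
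\begin{equation}\label{eq:mom}
\int_0^\infty\theta(t)^it^{2j}B(t)\dt=0\quad\text{whenever }0<i\alpha+2j\le J+2.
\end{equation}
For $B\in\cS$ with $B(0)=0$, put $I(B)=\int_0^\infty B(t)\,\dd t/t$ and
\[
K_yB(z)=\int_0^\infty B(rz)\big[\varphi(rv(y))\varphi(rv(-y))-1\big]\dr,\qquad z>0,\ 0\le y\le1.
\]
We write $K=K_0$; here the bracket is $\varphi(r)^2-1$. Let $L=(1-\dd^2/\dd z^2)^{q/2}$, and let $G$ be the function with Fourier transform $(1+\xi^2)^{-q/2}$. It is $e^{-|z|}$ times a polynomial in $|z|$, and $LG$ is the unit mass $\delta$ at $0$. Let $\mathcal{A}$ be the convolution algebra of measures $c\delta+h$ with $h(z)=O((1+|z|)^{-J})$ on $\R$. Functions on $(0,\infty)$ are extended evenly where necessary.

\begin{lemma}\label{lem:low}
\begin{enumerate}
\item[a)] If $B$ is admissible, then $y\mapsto K_yB|_{(0,1]}$ is a smooth map from $[0,1]$ into $\cE$. For $z\ge1$, the function $K_yB(z)$ and all its partial derivatives in $(z,y)$ are $O(z^{-J-2})$.
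\item[b)] There is a linear map $P\mapsto B_P$ from $\cV_0$ to the admissible functions such that $KB_P$ has principal part $P$, up to an additive constant.
\item[c)] There are an admissible $B_0$ and a real, even, invertible $\nu\in\mathcal{A}$ such that $\Delta:=-KB_0$ equals $G*G*\nu*\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) For the first claim insert $B=P+B^\flat$ into
\[
K_yB(z)+I(B)=\int_0^\infty B(rz)\varphi(rv(y))\varphi(rv(-y))\dr.
\]
For the second, substitute $r=t/z$ in the definition and expand the bracket by (A2) up to exponent $J+2$. The terms of the expansion are annihilated by \eqref{eq:mom}. The remainder and its derivatives in $\log r$ and $y$ are $O(r^{J+2}(1+r))$.

b) If $B$ has principal part $P$, then $KB+I(B)$ has the principal part of $\int_0^\infty P(rz)\varphi(r)^2\,\dd r/r$. Up to lower powers of the logarithm, this map multiplies $z^\lambda\log^lz$ by $\int_0^\infty r^\lambda\varphi(r)^2\,\dd r/r>0$. It is therefore an automorphism of $\cV_0$. Multiply the preimage of $P$ by $\chi$, and add a function in $C_c^\infty(0,\infty)$ to achieve \eqref{eq:mom}.

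c) There is a polynomial $\Pi$ with $\Pi(0)=0$ such that $p=\Pi(D)\varphi^2$ is nonnegative and not identically zero. For $\alpha\ge1$ take $\Pi(x)=-x$ and use (A3). For $\alpha<1$ choose an integer $k>1/\alpha$ and take $\Pi(x)=\prod_{i=0}^{k-1}(i\alpha-x)$, so that $p(r)=(2\alpha)^kr^{k\alpha}e^{-2r^\alpha}$.

The function $\Delta_0=G*G$ is even, of class $C^{m-2}$, and smooth on $[0,\infty)$. Hence $B_1=-\Pi(-D)\Delta_0$ lies in $\cS$ and has its principal part in $\cV_0$. Integration by parts gives
\[
\Delta_1(z):=-KB_1(z)=\int_0^\infty\Delta_0(rz)p(r)\dr,\qquad
\widehat\Delta_1(\xi)=\int_0^\infty\Big(1+\frac{\xi^2}{r^2}\Big)^{-q}\frac{p(r)}{r^2}\,\dd r,
\]
and $\int_0^\infty t^sB_1(t)\,\dd t/t=-\Pi(s)\int_0^\infty t^s\Delta_0(t)\,\dd t/t$ for $s>0$. If $\alpha\ne1$, then $p(r)/r^2$ is integrable. In this case
\begin{equation}\label{eq:two}
\widehat\Delta_1(\xi)\asymp(1+\xi^2)^{-q},\quad\text{and $B_1$ satisfies \eqref{eq:mom} for all exponents at most $1$.}
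\end{equation}
Let $S_ZB=B(\cdot/Z)$. The operator $1-Z^{-\lambda}S_Z$ commutes with $K$. It multiplies the moment of order $s$ by $1-Z^{s-\lambda}$, and it turns $\widehat\Delta_1(\xi)$ into $\widehat\Delta_1(\xi)-Z^{1-\lambda}\widehat\Delta_1(Z\xi)$.

If $\alpha=1$, then (A1) gives $1-\varphi(t)\ge c't$ for small $t>0$, so that $p(r)=p_1r+O(r^2)$ with $p_1>0$. Replace $B_1$ by $(1-S_2/2)B_1$. The new Fourier transform $\widehat\Delta_1(\xi)-\widehat\Delta_1(2\xi)$ is positive, tends to $p_1\log2$ at $0$, and is of exact order $|\xi|^{-2q}$ at infinity. So \eqref{eq:two} holds in this case as well.

Now put $B_0=\prod_\lambda(1-Z^{-\lambda}S_Z)B_1$. Here $\lambda$ runs through the exponents $i\alpha+2j\in(1,J+2]$, each repeated often enough to account for the logarithms in \eqref{eq:mom}. Then $B_0$ is admissible. Since every $\lambda$ exceeds $1$, \eqref{eq:two} gives $\widehat\Delta\ge\widehat\Delta_1/2$ for large $Z$.

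The function $\Delta$ is of class $C^{m-2}$, and by its formula and a), its derivatives up to order $m$ are $O((1+z)^{-J-2})$ on $(0,\infty)$. Thus $\mu=L^2\Delta=c_0\delta+\mu_1$ with $\mu_1(z)=O((1+|z|)^{-J-2})$, and $\inf\widehat\mu>0$. We use the Wiener--L\'evy theorem for the algebra $\mathbb{C}\delta+L^1((1+|z|)^J\dd z)$, see \cite{GRS}: if $F$ is holomorphic near the closure of the range of $\widehat\mu$, then $F\circ\widehat\mu$ is the Fourier transform of an element $F(\mu)$ of this algebra. Writing $F(x)=F(c_0)+(x-c_0)F_1(x)$, we see that $F(\mu)=F(c_0)\delta+\mu_1*F_1(\mu)\in\mathcal{A}$. The choices $F(x)=x^{\pm1/2}$ yield $\nu$ and its inverse.
\end{proof}

\subsection{The perturbed characteristic function}
Let $N$ be a large integer, to be fixed below, and let $R\to\infty$. Put
\[
J=4N,\qquad\varrho=R^{-5N},\qquad\eta=R^{-3N},\qquad\kappa=R^5,\qquad\tau=\kappa^{13},
\]
as well as $k_0=R^2$ and $k_j=\kappa^{3j}$ for $1\le j\le4$. Then
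\begin{equation}\label{eq:par}
R^J\eta^3=\varrho,\qquad R^J\varrho^2=\eta^2=R^{-N}\varrho.
\end{equation}
In bounds of the form $O(R^C)$, the exponent $C$ depends only on $\alpha$ and $q$, \emph{and not on $N$}. Implied constants may depend on $N$ and $\varphi$, but not on $R$.

We use the variable $z=\kappa y\in(0,\kappa]$ and the norm
\[
\|h\|=\big\|h|_{(0,1]}\big\|_\cE+\max_{0\le j\le m}\operatorname*{ess\,sup}_{1\le z\le\kappa}\min(z,R)^J|h^{(j)}(z)|
\]
for functions with $m$ locally bounded weak derivatives on $(0,\kappa]$. Let $\mathbb{B}$ be the Banach space of those $h$ with finite norm whose principal part lies in $\R+\cV_0$ and which, as functions of $u=1-e^{-z/\kappa}$, are symmetric about $1/2$ on $[e^{-1},1-e^{-1}]$. To each $h\in\mathbb{B}$ we assign an even function
\[
\varphi_h=\ell+\psi_0+\psi_1+\cdots+\psi_4
\]
that depends affinely on $h$. The summands are defined below for $t>0$. All estimates are uniform for $\|h\|\le1$.

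\medskip\noindent\textbf{The low part.}
Let $P\in\cV_0$ be the principal part of $h$ without its constant term. Put
\[
B=B_0+B_P,\qquad\beta(t)=\varrho B(\kappa t),\qquad\ell(t)=\big(\varphi(t)+\beta(t)\big)\chi(t/R).
\]
Note that $B$ stays in a bounded subset of a finite-dimensional space that does not depend on $R$.

\medskip\noindent\textbf{The quadratic packet.}
The function $h_1=(h-KB_P)\chi(\cdot/R)$ has a constant principal part. Its even extension therefore has $m$ weak derivatives on $\R$, all of order $O((1+|z|)^{-J}\|h\|)$. Put
\[
H=G*\big(\nu+\tfrac12\nu^{-1}*L^2h_1\big).
\]
Then $H$ is even, and a constant multiple of $\delta+(1+|z|)^{-J}$ is a majorant of $H$. Moreover,
\begin{equation}\label{eq:HH}
H*H=\Delta+h_1+Q(h),\qquad Q(h)=\tfrac14\,G*G*\nu^{-2}*L^2h_1*L^2h_1.
\end{equation}
The derivatives of $G*G$ up to order $m$ lie in $\mathcal{A}$, so the quadratic map $Q$ satisfies $\|Q(h)\|=O(\|h\|^2)$. Define
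\[
\widetilde H=H\chi(\cdot/R^2),\qquad\psi_0(t)=\sqrt{\varrho\kappa}\;\widetilde H\big(\kappa\log(t/k_0)\big).
\]
This function is supported where $|\log(t/k_0)|\le2R^{-3}$.

\medskip\noindent\textbf{The cubic packets.}
Let $h_2=h\cdot(1-\chi(\cdot/R))$, regarded as a function of $u$. Fix a smooth $\zeta$ with $\zeta(u)+\zeta(1-u)=1$ and $\zeta(u)=0$ for $u\ge3/5$. Put $w=R^J\zeta h_2$, extended by zero. Then $w$ is supported in $[R/(2\kappa),3/5]$, we have $D^jw=O(R^C)$ for $j\le m$, and the symmetry of $h$ gives
\begin{equation}\label{eq:w}
w(u)+w(1-u)=R^Jh_2.
\end{equation}
Put
\[
g_1=(1-\tau^{-2}D^2)^{q/2}w,\qquad g_3(t)=\tau\,G(\tau\log t)\,\chi\big(R^{-1}\tau\log t\big).
\]
Let $g_2$ be smooth, equal to $1$ on $[1/3,1-4/\kappa]$ and supported in $[1/4,1-2/\kappa]$, with $j$th derivative $O(\kappa^j)$. Let $(\sigma_j,\sigma_j')$, $1\le j\le4$, run through $\{-1,1\}^2$, and define
\[
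\psi_j(t)=\eta\big(\sigma_jg_1+\sigma_j'g_2+\tfrac14\sigma_j\sigma_j'g_3\big)(t/k_j).
\]
This function is supported in $[k_j/\kappa,2k_j]$. As a function of $\log t$ it has a majorant of size $O(R^C\eta)$, whose only atom comes from $g_3$. We call the summand with $g_3$ the \emph{spike} of $\psi_j$. Its support has length less than $1$, and it lies at distance at least $k_j/\kappa$ to the right of the supports of the other two summands.

\subsection{The main estimate}
\begin{lemma}\label{lem:est}
If $N$ is large enough, then for large $R$ the formula
\[
\Gamma(h)(z)=\varrho^{-1}\big[T(\varphi_h)-T(\varphi)\big](z/\kappa)-3I(B)
\]
defines a map $\Gamma:\mathbb{B}\to\mathbb{B}$, and $\sup_{\|h\|\le1}\|\Gamma(h)-h-Q(h)\|\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Call a function $A$ of $y$ \emph{negligible} if $\|A(\cdot/\kappa)\|=o(\varrho)$. We always have $\|A(\cdot/\kappa)\|=O(R^J\|A\|_\cE)$, and the factor $R^J$ may be omitted if $A$ vanishes for $y\ge1/\kappa$. Take $N$ larger than $m$ and than the finitely many exponents $C$ in this appendix. By \eqref{eq:par}, $A$ is negligible in each of the following cases:
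\begin{enumerate}
\item[(i)] $\|A\|_\cE=O(R^C\varrho^2)$;
\item[(ii)] $\|A\|_\cE=O(R^C\eta^2)$, and $A$ vanishes for $y\ge1/\kappa$.
\end{enumerate}
In $T$, the ratio of the third argument to the second lies between $1$ and $e$. So these two arguments lie in the support of the same summand of $\varphi_h$, and the first lies in the same support or a lower one. Also $T(\psi_0)=0$, since the support of $\psi_0$ contains no sum of two of its points. Therefore
\begin{equation}\label{eq:dec}
\begin{split}
T(\varphi_h)-T(\varphi)={}&\big[T(\ell)-T(\varphi)\big]+T(\ell,\psi_0,\psi_0)+\sum_{j=1}^4T(\psi_j)\\
&+\sum_{j=1}^4T(\ell,\psi_j,\psi_j)+\sum_{0\le i<j\le4}T(\psi_i,\psi_j,\psi_j).
\end{split}
\end{equation}

\emph{Step 1: the low part.}
Write $\ell=\varphi+\beta-\omega$. The function $\omega$ vanishes on $[0,R]$, and $D^l\omega(t)=O(R^{-k}(1+t)^{-k})$ for all $k,l$. Apply Lemma \ref{lem:ibp} b), with $r=e^s$, and \eqref{eq:dil}. They show that every term of $T(\ell)-T(\varphi)$ that contains $\omega$, or at least two factors $\beta$, satisfies (i). The integrals converge at $r=0$ because $\beta(0)=\omega(0)=0$. Three terms remain. The first is
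\[
T(\beta,\varphi,\varphi)(z/\kappa)=\varrho\big(I(B)+K_{z/\kappa}B(z)\big).
\]
By Lemma \ref{lem:low} a) and the mean value theorem in $y$, the function $z\mapsto K_{z/\kappa}B(z)-KB(z)$ has norm $O(1/\kappa)$.

Each of the other two terms has the form $\varrho\int_0^\infty B(t)\Xi(t/\kappa)\,\dd t/t$, where
\[
\Xi(r)=\varphi\big(ry\,v_1(y)\big)\,\varphi\big(rv_2(y)\big)\in\cE
\]
and $v_1,v_2$ are smooth and positive on $[0,1]$. Expand both factors by (A2) up to exponent $J+2$. Since $J+2\ge m$, the remainders have $\cE$-norm $O(r^{J+2}(1+r))$. Hence $\Xi(r)-1$ is a combination of the monomials in \eqref{eq:mom}, with coefficients in $\cE$, plus a term whose $\cE$-norm is at most $r^{J+2}$ times a polynomial in $r$. By \eqref{eq:mom}, each of the two terms equals $\varrho I(B)+O(\varrho\kappa^{-J-2})$ in $\cE$, and this error satisfies (i). Up to negligible terms, we have shown that
\begin{equation}\label{eq:s1}
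T(\ell)-T(\varphi)=\varrho\big(3I(B)-\Delta(z)+KB_P(z)\big).
\end{equation}

\emph{Step 2: the quadratic packet.}
The term $T(\ell,\psi_0,\psi_0)$ vanishes for $z>4R^2$. For smaller $z$, the argument of $\ell$ is at most $8/R$, so $\ell=\varphi+\beta$ there. By Lemma \ref{lem:ibp} b), $T(\beta,\psi_0,\psi_0)$ satisfies (i). Furthermore,
\[
T(\varphi,\psi_0,\psi_0)(z/\kappa)=\varrho\int\big(1+F(s,z)\big)\widetilde H(s-z)\widetilde H(s)\,\dd s,
\qquad F(s,z)=\varphi\big(k_0e^{s/\kappa}(1-e^{-z/\kappa})\big)-1.
\]
Let $|s|\le2R^2$. For $1\le z\le4R^2$, the function $F$ and its partial derivatives are $O(R^{-\epsilon})$, because $D^l(\varphi-1)(t)=O(t^\epsilon)$ and the derivatives of $\log(1-e^{-z/\kappa})$ are bounded. As in \eqref{eq:dil}, we also have $\|\partial_s^lF(s,\cdot)\|_\cE=O(R^{-\epsilon})$. For $z>0$, the convolution of the majorant of $\widetilde H$ with itself is $O((1+z)^{-J})$. So both parts of Lemma \ref{lem:ibp}, applied in the variable $z$, show that the contribution of $F$ is negligible.

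Finally, $H-\widetilde H$ and its first $q$ derivatives are $O(R^{-2J})$, which gives $\|H*H-\widetilde H*\widetilde H\|=O(R^{-J})$. By \eqref{eq:HH}, up to negligible terms,
\begin{equation}\label{eq:s2}
T(\ell,\psi_0,\psi_0)=\varrho\big(\Delta+h_1+Q(h)\big)(z).
\end{equation}

\emph{Step 3: the cubic packets.}
The form $T$ is invariant under a common dilation of its three functions. On summing over the signs, only the terms that contain each of $g_1,g_2,g_3$ exactly once survive. In these, $g_3$ must take the largest argument. Whenever $g_1(ru)g_3(r)\ne0$, we have $r-ru\in[1/3,1-4/\kappa]$ and hence $g_2(r-ru)=1$. The same holds with $u$ and $1-u$ interchanged. Thus
\[
\sum_{j=1}^4T(\psi_j)=\eta^3\big(\widetilde w(u)+\widetilde w(1-u)\big),
\]
where, after integration by parts,
\[
\widetilde w(u)=\int_0^\infty g_1(ru)g_3(r)\dr=\int w(ue^{s/\tau})\,L\big[G\chi(\cdot/R)\big](s)\,\dd s.
\]
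The kernel $L[G\chi(\cdot/R)]$ is $\delta$ plus a function of size $O(e^{-R/2})$ that is supported in $[-2R,2R]$. So the error made in replacing $\widetilde w$ by $w$ satisfies (i). By \eqref{eq:par} and \eqref{eq:w}, up to a negligible term,
\begin{equation}\label{eq:s3}
\sum_{j=1}^4T(\psi_j)=\varrho\,h_2(z).
\end{equation}

\emph{Step 4: the cross terms.}
In the last two sums of \eqref{eq:dec}, the first argument is at most $2k_{j-1}$ and the third is at least $k_j/\kappa$. Hence $u\le2R^2/\kappa^2$, and these terms vanish for $y\ge1/\kappa$. By Lemma \ref{lem:ibp} b), $T(\ell,\psi_j,\psi_j)$ satisfies (ii).

In $T(\psi_i,\psi_j,\psi_j)$, the two arguments of $\psi_j$ differ by an amount in $[k_0/2,2k_{j-1}]$. This is more than the length of the spike of $\psi_j$ and less than its distance from the rest of the support. So the spike of $\psi_j$ does not contribute and may be dropped, which leaves only the atom of $\psi_i$. The term also vanishes for $y\le\kappa^{-12}$. Lemma \ref{lem:ibp} a), with $F=1$ and the shifts $\log u$, $-y$ and $0$, shows that it satisfies (ii).

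\emph{Step 5: summation.}
Add \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}. The function $\Delta$ cancels, and
\[
KB_P+h_1+h_2=h+\big(1-\chi(\cdot/R)\big)KB_P.
\]
The last term has norm $O(R^{-2})$ by Lemma \ref{lem:low} a). This proves the estimate. As $\Gamma$ is a polynomial map, $\|\Gamma(h)\|$ is finite for every $h\in\mathbb{B}$.

It remains to check that $\Gamma(h)\in\mathbb{B}$. Symmetry in $u$ is evident from \eqref{eq:crit}. To exclude odd powers below $\alpha$, use the arguments $ry$, $rv(y)$, $rv(-y)$. For each $\alpha'<\alpha$, both $\varphi(t)$ and $\varphi_h(t)$ equal an even polynomial with constant term $1$, up to $O(t^{\alpha'})$ as $t\downarrow0$. Replacing the first factors in \eqref{eq:crit} by these polynomials changes the integral by $O(y^{\alpha'})$. The resulting function of $y$ is even, and it is of class $C^{q-2}$ because $\varphi_h$ is of that class on $(0,\infty)$. Since $q-2>\alpha$, no odd power below $\alpha$ occurs in the principal part.
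\end{proof}

\subsection{Completion of the proof}
The map $h\mapsto\Gamma(h)-h-Q(h)$ is a polynomial of degree at most three. By Lemma \ref{lem:est} and polarization, the norms of its multilinear parts tend to zero, and hence so does its Lipschitz constant on the unit ball. The quadratic map $Q$ has Lipschitz constant at most $1/4$ on a ball around $0$ whose radius does not depend on $R$ and is at most $1$. For large $R$, the map $h\mapsto h-\Gamma(h)$ is therefore a contraction of this ball into itself. Its fixed point satisfies $\Gamma(h)=0$. So $T(\varphi_h)-T(\varphi)$ is constant for $0<u\le1-e^{-1}$, a range that includes $(0,1/2]$.

Let $g$ be the inverse Fourier transform of $\varphi_h=\varphi+\beta-\omega+\sum_j\psi_j$. The even functions $\omega$ and $\psi_j$, and their $q$th derivatives, are measures of total mass $O(R^{C-2N})$ in absolute value. Their contribution to $g-f$ is thus $O(R^{C-2N}(1+|x|)^{-q})$.

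To bound the contribution of $\beta$, split off from $B$ its principal part multiplied by $\chi$. The rest has $m$ integrable derivatives on $\R$. The Fourier transform of $|t|^\lambda\log^l|t|\,\chi(t)$ is $O(|x|^{-1-\lambda}\log^l|x|)$ as $|x|\to\infty$. If $\lambda$ is an even integer, it decays rapidly for $l=0$ and is $O(|x|^{-1-\lambda})$ for $l=1$. By the definition of $\cV_0$, the Fourier transform of $B$ is therefore $O((1+|x|)^{-1-\alpha})$, and $\beta$ contributes $O(\varrho\kappa^\alpha(1+|x|)^{-1-\alpha})$.

Together with (A1), these bounds give $\sup_x|g(x)/f(x)-1|\to0$ as $R\to\infty$. Since $\varphi_h(0)=1$, the function $g$ is, for large $R$, a symmetric density with the compactly supported characteristic function $\varphi_h$. By (A2), $f$ is bounded and has a finite moment of some positive order, and the same follows for $g$. Lemma \ref{lem:crit} shows that $Y_3$ has the same law under $f$ and $g$.

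Finally, $\varphi_h(3R)=0$ and $\varphi_h(k_1)\ne0$, so $|\varphi_h|$ is not monotone on $(0,\infty)$. By (A3), $g$ is not of the type of $f$.\hfill$\square$

\end{document}
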